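# Homotopy is the only obstruction to generic almost periodic factorization in the Wiener norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $APW$ be the algebra of series $\sum c_\lambda e^{i\lambda x}$ with finite norm $\sum|c_\lambda|$. We prove that an invertible matrix over $APW$ is a limit, in this norm, of canonically factorable matrices if and only if it is homotopic to the identity. The approximants may have complex coefficients and additional frequencies. We deduce which pairs of multivariable plants over $\mathcal A_+$ at $\nu$-distance less than $1$ can be brought to gap distance less than $1$ by arbitrarily small complex perturbations of their coprime factors in the peak-to-peak norm. With at most two rationally independent delays all such pairs can. With three, some cannot.

## 1. Introduction

A robust controller must stabilize all plants near the nominal one, and so one needs a distance between plants. The usual choices are the gap metric $d_g$ [ZE] and the $\nu$-metric $d_\nu$ [Vin]. The latter was extended in [BS] to plants over $\mathcal A_+$, the Laplace transforms of measures on $[0,\infty)$ without singular non-atomic part. Let $\mathcal A$ be the corresponding algebra for the whole line. Its norm is the peak-to-peak gain, and each $\Phi\in\mathcal A$ is the sum of an almost periodic part $\Phi_{AP}$ and the transform of an $L^1$ function.

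For plants $P_1,P_2$ with normalized graph symbols $G_1,G_2$:

- $d_\nu(P_1,P_2)<1$ if and only if $\det G_1^*G_2$ is invertible in $\mathcal A$ and has index $W=(0,0)$;
- $d_g(P_1,P_2)<1$ if and only if the Toeplitz operator with symbol $G_1^*G_2$ is invertible.

Sasane's comparison of the two metrics [Sas] uses the equivalence of these conditions for scalar plants, and he identifies matrix symbols as the obstacle to going further. For matrices the equivalence fails even without delays. In that case the failure is exceptional, by the theorem of Gohberg and Krein that partial indices generically differ by at most one [GK]. We ask what remains of this theorem in the presence of delays.

Put $e_\lambda(z)=e^{i\lambda z}$. Fix a rational subspace $\Gamma\subset\mathbb R$ of dimension at least two, for instance $\mathbb R$. From now on $APW$ consists of the series $\sum_{\lambda\in\Gamma}c_\lambda e_\lambda$ with finite *Wiener norm* $\sum|c_\lambda|$, and $APW_\pm$ of those with $\pm\lambda\ge0$. A matrix is *factorable* if it equals $g_-\operatorname{diag}(e_{\mu_1},\dots,e_{\mu_n})g_+$ with $g_\pm\in GL_n(APW_\pm)$, and *canonically factorable* if all $\mu_j$ vanish. Homotopies are paths in $GL_n(APW)$.

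Not every invertible matrix is factorable; see [BKS]. The closest earlier result is due to Brudnyi, Rodman and Spitkovsky [BRS]. Given three independent frequencies, they found entire homotopy classes with no factorable element, both in the uniform algebra and in the Wiener algebra. We determine what happens in all the other classes.

**Theorem 1.1.** *For $F\in GL_n(APW)$, the following are equivalent:*

1. *$F$ is homotopic to $e_\mu I$ for some $\mu\in\Gamma$.*
2. *$F$ is a limit in the Wiener norm of matrices $g_-e_\mu g_+$, where $g_\pm\in GL_n(APW_\pm)$.*
3. *$F$ is a limit in the Wiener norm of factorable matrices.*

*In particular, canonically factorable matrices are dense, in the Wiener norm, in the component of the identity.*

The norm is the essential point. A uniformly small perturbation can have arbitrarily large peak-to-peak gain, whereas the Wiener norm controls the gain on every $L^p$.

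**Theorem 1.2.** *Let $P_1,P_2$ be plants over $\mathcal A_+$ with $n$ inputs and $n'$ outputs, having normalized left and right coprime factorizations, and let $d_\nu(P_1,P_2)<1$. The following are equivalent, with complex coefficients allowed throughout:*

1. *$(G_1^*G_2)_{AP}$ is homotopic to $I$.*
2. *There are plants $P_1',P_2'$ with $d_g(P_1',P_2')<1$ having graph symbols arbitrarily close to $G_1,G_2$ in the norm of $\mathcal A$.*
3. *$(P_1,P_2)$ is a limit, in the gap topology, of pairs at gap distance less than $1$.*

*These conditions hold if the frequencies of $(G_1^*G_2)_{AP}$ span a rational space of dimension at most two. They can fail for $n=n'=2$ and dimension three.*

The idea is to perturb a non-factorable symbol until its Toeplitz operator has a kernel, and then to use the kernel to reach invertibility. This use of a kernel is suggested by Rørdam's stable rank argument [Ror], although here only the symbol may be perturbed. Theorem 1.1 also has an analogue for cocycles in the uniform norm, due to Bochi [Boc]. Neither result is used below.

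The paper is organized as follows:

1. Section 3 reduces Theorem 1.1 to an interpolation problem on the integers.
2. Sections 4 and 5 show that either the symbol is factorable, or a small perturbation gives a finite part of this problem a solution of unexpectedly low degree.
3. Section 6 makes such a solution almost periodic, and Section 7 removes its zeros.
4. Section 8 proves the two theorems and lists open problems.

## 2. Notation index

| Notation | Meaning | Section |
|---|---|---|
| $\mathbf G_\pm$, $\mathcal Z_n$, $\mathcal H_n$ | groups of factors, and the sets in Theorem 1.1 | 3 |
| family, width | almost periodic functions viewed on a torus | 3 |
| $F$, $h$, $b$ | the model symbol | 3 |
| $\Vert\cdot\Vert_A$ | Wiener norm of a finite sequence | 4 |
| $\tau$, $Y$, $\Theta$, $a_j$ | interpolation determinant and related objects | 4 |
| $V$, $\langle z\rangle$ | a weight, and $\operatorname{dist}(z,\mathbb Z)$ | 4 |

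## 3. Almost periodic factorization

Write $\mathbf G_\pm=GL_n(APW_\pm)$. These groups are connected, as one sees by translating vertically. Let $\mathcal H_n$ and $\mathcal Z_n$ be the sets described in (1) and (2) of Theorem 1.1. Then $\mathcal H_n$ is an open and closed group containing $\mathcal Z_n$.

We use the following known facts.

- A function in $APW$ that is bounded away from zero equals $e_\mu e^f$ with $f\in APW$. The number $\mu$ is its mean motion [BKS].
- Elements of $APW_+$ generate the unit ideal if the sum of their moduli is bounded below on the upper half-plane [BKS].
- A left invertible column over $APW_\pm$ is the first column of an element of $\mathbf G_\pm$ [RS, BrS].

Functions will be considered on various horizontal lines $\operatorname{Im}z=y$. *Polynomial* in $APW$ means a finite sum of exponentials. A function has *width* at most $\kappa$ if its frequencies lie in $[0,\kappa]$.

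After rescaling, assume $2\pi\in\Gamma$. Any finite subset of $\Gamma$ lies in a group $\mathbb Z^d\cdot\alpha+(2\pi/L)\mathbb Z\subset\Gamma$, where $d\ge1$, $L\in\mathbb N$, and $2\pi,\alpha_1,\dots,\alpha_d$ are rationally independent. Multiplying the exponential of frequency $k\cdot\alpha+2\pi l/L$ by $e^{ik\cdot\omega}$ embeds a function $f$ in a *family of period $L$*:
$$f(\omega+L\alpha,z)=f(\omega,z+L),\qquad \omega\in\mathbb T^d .$$
Conversely, a smooth family gives an element of $APW$ at $\omega=0$. We write $|K|$ for normalized Haar measure.

**Lemma 3.1.** *Let $K\subset\mathbb T^d$ be compact, let $\kappa_0>2\pi|K|/L$, and let $H$ be a closed upper or lower half-plane not containing $\zeta$. There is a smooth entire family $S$ of period $L$ and width at most some $\kappa\le\kappa_0$, with $S(\omega,\zeta)=0$ for $\omega\in K$. Moreover $S$ (for upper $H$) or $e_{-\kappa}S$ (for lower $H$) is bounded below on $H$.*

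*Proof.* By translation and reflection, take $\zeta=0$ and $H=\{y\ge y_1\}$. Choose a compact neighbourhood $K'$ of $K$ and a frequency $\kappa$ in our group with $2\pi|K'|/L<\kappa\le\kappa_0$.

Fix $\omega_0$ and $z_0\in\partial H$. By unique ergodicity, $\{jL:\omega_0+jL\alpha\in K'\}$ has upper uniform density less than $\kappa/2\pi$. A uniformly discrete set with this property is interpolating for $L^2$ functions with spectrum in an interval of length slightly less than $\kappa$ [Beu]. Hence some nonzero such function vanishes on it. Multiply by a Schwartz function of narrow spectrum and divide out any zero at $z_0$. We obtain a rapidly decreasing $\phi$ with spectrum in $[0,\kappa]$ that vanishes on the set but not at $z_0$.

If $\psi$ is a sufficiently narrow smooth bump at $\omega_0$, then $\sum_j\psi(\omega+jL\alpha)\phi(z-jL)$ vanishes on $K\times\{0\}$ but not at $(\omega_0,z_0)$. By compactness, finitely many such families $S_i$ have no common zero over $\partial H$.

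Factor $\sum|S_i|^2=|S|^2$ on $\partial H$, with $S$ the exponential of a family bounded and holomorphic on $H$. Then $S=\sum|S_i|^2/\overline S$ has width at most $\kappa$. The identity $S(z)\overline{S(\bar z+2iy_1)}=\sum S_i(z)\overline{S_i(\bar z+2iy_1)}$ at $z=0$ gives the required zeros. ∎

**Lemma 3.2.** *Every factorable matrix lies in $\mathcal Z_n$. So does $\begin{bmatrix}e_{\mu_1}&\beta\\0&e_{\mu_2}I\end{bmatrix}$ if $\mu_1\le\mu_2$. Every invertible triangular matrix lies in $\mathcal H_n$.*

*Proof.* Let $\mu_1<\mu<\mu_2$ and $t\neq0$. One row operation over $APW_-$ and one column operation over $APW_+$ reduce $\begin{bmatrix}e_{\mu_1}&0\\te_\mu&e_{\mu_2}\end{bmatrix}$ to a matrix with indices $\mu$ and $\mu_1+\mu_2-\mu$. Repeating this, with $\mu$ the mean of all the indices, proves the first claim.

For the second, write $\beta=e_{\mu_1}\beta_++\beta_-e_{\mu_2}$ to obtain a factorization. For the third, deform to the diagonal. ∎

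**Lemma 3.3.** *To prove $\mathcal H_n=\mathcal Z_n$ for $n\ge2$, it suffices to show that*
$$F=\begin{bmatrix}I_{n-1}&0\\-h&b\end{bmatrix},\qquad b=1-e_{2\pi},\tag{3.1}$$
*belongs to $\mathcal Z_n$ on every line $y=-y_*<0$, for every polynomial row $h$ of width at most $2\pi$.*

*Proof.* The set $\{g:\mathcal Z_ng\subset\mathcal Z_n\}$ is a closed semigroup containing $\mathbf G_+$ and all invertible scalars. Suppose that it contains every $D=\operatorname{diag}(1,\dots,1,e_\gamma)$ with $\gamma>0$. Then it contains all diagonal matrices of exponentials, and hence, by conjugation and closure, all elementary matrices. So it contains a neighbourhood of $I$, and therefore $\mathcal H_n$.

It remains to show that $g_+D\in\mathcal Z_n$. We may assume that $g_+^{-1}$ is polynomial. After permuting coordinates, the last entry of its last row has a nonzero constant term, and so is invertible modulo $e_\gamma$. The last row is thus a multiple of some $(h,1)$ modulo $e_\gamma$. It follows that
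$$g_+D\in\begin{bmatrix}I&0\\-h&e_\gamma\end{bmatrix}\mathbf G_+ .$$
Replace $e_\gamma$ by $e_\gamma-c$ with $c>0$ small, rescale $\gamma$ to $2\pi$, and translate the zeros to the real axis. ∎

Fix $F$ as in (3.1), embedded in a family of period $L_0$ with $n\mid L_0$. Put $\ell=(h,1)$. An entire vector $u$ has $F^{-1}u$ entire exactly when $\ell(j)u(j)=0$ for all integers $j$.

## 4. Interpolation on finitely many nodes

Let $J=\{1,\dots,N\}$, where $N=nm$. *Data* are rows $\ell_j\in\mathbb C^{1\times n}$, $j\in J$. A *solution* is a nonzero vector polynomial $p(z)$ with $\ell_jp(j)=0$ on $J$. Throughout, $N$ is large and the constants $c,C$ are independent of $N$. Exponents in bounds $N^C$ depend only on $n$, $d$ and the exponents in the hypotheses.

Let $\|\delta\|_A$ be the infimum of $\sum|c_\lambda|$ over representations $\delta_j=\sum c_\lambda e^{i\lambda j}$ on $J$, with real $\lambda$. This norm is submultiplicative, and
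$$\|\delta\|_A\le\|\delta\|_2,\qquad \|(j-w)^{-1}\|_A\le C/\langle w\rangle,\qquad \langle w\rangle:=\operatorname{dist}(w,\mathbb Z).$$
For $L\ge4N$, every $\delta$ has an $L$-periodic extension of Wiener norm at most $C\|\delta\|_A$. To see this, multiply each exponential by a trapezoid, which is a normalized convolution of two indicator functions, and periodize.

Let $\tau(\ell)$ be the determinant of $p\mapsto(\ell_jp(j))_j$ on vector polynomials of degree less than $m$. It is multilinear and not identically zero. If $\tau(\ell)\ne0$, there is a unique matrix polynomial $Y=z^mI+\cdots$ with $\ell_jY(j)=0$, and $\det Y=\varpi:=\prod_J(z-j)$.

The residue of $Y^{-1}$ at $j$ has the form $\xi_j\ell_j$. The polynomials $p_j=Y\xi_j/(z-j)$ satisfy $\ell_jp_j(j)=1$ and $\ell_lp_j(l)=0$ for $l\neq j$. Thus
$$a_j:=p_j(j)=\nabla_{\ell_j}\log\tau,\qquad \Theta:=Y'Y^{-1}=\sum_j\frac{a_j\ell_j}{z-j}.$$
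These are the tau function and connection familiar from Schlesinger transformations [JM]. Let $\Theta^0$ be the traceless part of $\Theta$, and put
$$V(z)=\prod_J\max(1,|z-j|)^{1/n},\qquad \operatorname{cond}(z,w)=\|Y(z)Y(w)^{-1}\|\,\|Y(w)Y(z)^{-1}\|.$$

**Lemma 4.1.** *Suppose that $|\ell_j|\le C$, $\tau(\ell)\neq0$, and the Hessian of $\log\tau$ at $\ell$ has norm at most $s^{-2}$, where $s\le1$.*

*(a) We have $|a_j|\le1/s$, and $\|(Y/V)^{\pm1}\|\le C(N/s)^2$ wherever $\langle z\rangle\ge1/8$.*

*(b) Let points $w_k$, with $|w_k-k|\le C$ and $\langle w_k\rangle\ge1/8$, be indexed by integers in a subinterval of $J$ of length $\rho$. Then*
$$\sum_{k,l}\operatorname{cond}(w_k,w_l)^2\le C(\rho\log N/s)^4 .\tag{4.1}$$
*If the points are $\frac12$-separated, then for each $l$,*
$$\sum_{k\ne l}\frac{\operatorname{cond}(w_k,w_l)^2}{|w_k-w_l|^4}\le C(\log N/s)^4.\tag{4.2}$$

*Proof.* The $j$th diagonal block of the Hessian is $-a_j\otimes a_j$. So $|a_j|\le1/s$ and $\|\Theta(z)\|\le C\log N/s$.

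For a matrix $B$, vary the data by $\dot\ell_j=\ell_jB/(w-j)$. With $X=Y(z)Y(w)^{-1}$ we have $\dot Y=(B-XBX^{-1})Y/(z-w)$, since this is a polynomial of degree less than $m$ satisfying the differentiated conditions. Therefore
$$XBX^{-1}=(z-w)^2\dot\Theta(z)+B-(z-w)[B,\Theta(z)].\tag{4.3}$$
The map $B\mapsto XBX^{-1}$ has norm $\operatorname{cond}(z,w)$. The residues of $\dot\Theta$ have $\ell^2$ norm at most $Cs^{-2}\|\dot\ell\|_2$. Hence $\operatorname{cond}(z,w)\le C(N/s)^2$ when $|z|,|w|\le3N$ and $\langle z\rangle,\langle w\rangle\ge1/8$. The matrix $Y/\varpi^{1/n}$ has determinant one and tends to $I$ at infinity. The maximum principle outside a disc containing $J$ now gives (a).

By Schur's test, superposing the variations at the points $w_l$ gives a map $(B_l)\mapsto(\dot\Theta(w_k))$ of $\ell^2$ norm at most $C(\log N/s)^2$. One block column of this map, together with (4.3), gives (4.2).

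Multiplication of the blocks by $(w_k-w_l)^2$ is a double commutator with a diagonal operator of norm $O(\rho)$. So the block matrix $\big(\operatorname{Ad}Y(w_k)\operatorname{Ad}Y(w_l)^{-1}\big)_{k,l}$ has norm at most $C(\rho\log N/s)^2$. Its rank is at most $n^2$, so its Hilbert–Schmidt norm obeys the same bound. This is (4.1). ∎

Call data *$s$-regular* if, throughout the closed $\ell^2$ ball of radius $s$ around them, $\tau\ne0$ and the Hessian of $\log\tau$ has norm at most $s^{-2}$.

**Lemma 4.2.** *Let $q\in\{2,8\}$ and $0<t<1$. Let $\Delta$ maximize $\log|\tau(\ell+\Delta)|-(\|\Delta\|_2/t)^q$, and put $\lambda=\|\Delta\|_2/t$. Then $\ell+\Delta$ is $s$-regular for $s=ct(1+\lambda)^{1-q/2}$. At this point,*
$$a_j=q\lambda^{q-2}t^{-2}\Delta_j^*,\qquad \lambda\le CN^{1/q}.$$

*Proof.* The formula for $a_j$ is the first order condition. By maximality, the entire function $\delta\mapsto e^{-\sum\delta_ja_j}\tau(\ell+\Delta+\delta)/\tau(\ell+\Delta)$ is bounded by $C$ on the ball of radius $t(1+\lambda)^{1-q/2}$. It equals $1$ at the origin, so Cauchy's estimates give regularity. Finally, $q\lambda^{q-1}/t=\|a\|_2\le\sqrt N/s$ bounds $\lambda$. ∎

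The next lemma turns a bound on a product of two norms into bounds on both factors.

**Lemma 4.3.** *Let $w_1,\dots,w_M$ be $\frac12$-separated points with $|w_i|\le3N$. Let matrices $g_i$ satisfy $\|g_i^{\pm1}\|\le N^C$ and*
$$\|g_ig_j^{-1}\|\,\|g_jg_i^{-1}\|\le N^{-4\gamma}\theta^2|w_i-w_j|^2\qquad(i\ne j),$$
*where $\gamma>0$ is fixed. Then on a subset of at least $cM^c$ indices,*
$$\|g_ig_j^{-1}\|\le N^{-\gamma}\theta|w_i-w_j|\qquad(i\neq j).\tag{4.4}$$
*Here $c$ depends only on $n$, $\gamma$ and the exponent $C$.*

*Proof.* Put $\beta=\gamma/3$. The largest size of an $N^{t\beta}/4$-separated subset falls from $M$ to $1$ in boundedly many steps $t=0,1,\dots$. So some subset $S$ of size $M^c$ has all its distances in an interval $[\rho,2N^\beta\rho]$. For each pair in $S$, one of the two norms is at most $\Lambda=2N^{\beta-2\gamma}\theta\rho$, and $\Lambda\ge1$.

Start with $Q=N^{-2C}I$, and maintain $Q\le(t+1)\Lambda^2g_j^*g_j$ for all $j\in S$ after $t$ steps. If half of $S$ satisfies $g_i^*g_i\le N^{2\beta}Q$, stop: that half satisfies (4.4). Otherwise, among the indices violating this inequality, choose $i$ such that $\|g_ig_j^{-1}\|\le\Lambda$ for at least half of those indices $j$. Keep these $j$, and replace $Q$ by $Q+g_i^*g_i$.

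Each step multiplies $\det Q$ by at least $N^{2\beta}$, while $\|Q\|\le(t+1)N^{2C}$. So the process stops after boundedly many steps. ∎

**Lemma 4.4.** *Let $\tau(\ell)\ne0$. Let $w_1,\dots,w_M$ be $\frac12$-separated, with $|w_i|\le3N$, $\langle w_i\rangle\ge1/4$ and $M\le\log^7N$. Suppose that $g_i=Y(w_i)/V(w_i)$ satisfy (4.4), where $\theta\le N^C$, and that*
$$\theta_i:=\|\Theta^0(w_i)\|\ge\theta,\qquad \eta:=\sum_i\frac1{\theta_i\langle w_i\rangle}\le1 .$$
*If $1\le K\le c\sqrt M$, there are vectors $x_i$ with $\frac12\le\max|x_i|\le N$ such that*
$$\sum_i\frac{g_i^{-1}x_i}{z-w_i}=O(z^{-K-1}).$$
*There is also a product $R$ of unipotent factors $I+B_i/(z-w_i)$, with $\|B_i\|\le C/\theta_i$, such that*
$$p=RY\sum_i\frac{g_i^{-1}x_i}{z-w_i}$$
*is a solution of degree less than $m-K$ for the data $\ell_jR(j)^{-1}$. Moreover $\|R^{-1}-I\|_A\le C\eta$.*

*Proof.* Choose unit vectors $y_i$ with $|y_i\wedge\Theta(w_i)y_i|\ge c\theta_i$, and let $H=N^{\gamma/2}$. We argue as in Siegel's lemma. For integers $0\le t_i\le H$, the moments
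$$\sum_it_iw_i^kg_1g_i^{-1}y_i,\qquad 0\le k<K,$$
lie in a cube of side $N^{CK}$ in $\mathbb R^{2nK}$. By the pigeonhole principle, some nonzero integer vector with $|t_i|\le H$ makes them all at most $N^{CK}H^{-M/2nK}$. For small $c$ this is below $N^{-C'K}$, with $C'$ as large as we wish.

The Vandermonde matrix of at most $K$ of the points has an inverse of norm at most $N^{CK}$. Hence more than $K$ of the $t_i$ are nonzero. We can then change $K$ of the nonzero vectors $t_iy_i$ by $O(1/N)$ so that the moments vanish exactly. Call the resulting vectors $x_i$.

If $x_i\ne0$, then near $w_i$,
$$\frac{Y(z)}{V(w_i)}\sum_j\frac{g_j^{-1}x_j}{z-w_j}=\frac{x_i}{z-w_i}+b_i+O(z-w_i),\qquad b_i=\Theta(w_i)x_i+O(MHN^{-\gamma}\theta).$$
Thus $|x_i\wedge b_i|\ge c\theta_i|x_i|^2$. There is a rank one $B_i$ of norm at most $C/\theta_i$ with $B_ix_i=0$ and $B_ib_i=-x_i$. Multiplication by $I+B_i/(z-w_i)$ removes the pole.

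Remove the poles one at a time. Since (4.4) implies $\theta|w_i-w_j|\ge N^\gamma$, the product of the earlier factors is $I+o(1)$ at $w_i$ and has derivative $o(\theta)$ there. So the lower bound for the wedge product persists. The last assertion follows from submultiplicativity. ∎

**Lemma 4.5.** *Fix $\gamma>0$. Suppose that $\|\ell\|_A\le C$, $|\ell_j|\ge\frac12$, and $\ell$ is $s$-regular, with*
$$N^{-2}\le s\le N^{-0.45},\qquad\sum|a_j|^4\ge N^\gamma s^{-4}.$$
*Then some data within $o(1)$ of $\ell$ in $\|\cdot\|_A$ have a solution of degree at most $m-\log^3N$.*

*Proof.* The nodes with $|a_j|\le N^{0.2}$ contribute at most $s^{-4}$ to the sum. By dyadic decomposition, there is $\theta\in[N^{0.2},1/s]$ such that $|a_j|\ge\theta$ at $N^{0.9\gamma}(\theta s)^{-4}$ nodes or more. At each of them, Cauchy's formula gives a point $w_j$ with $|w_j-j|=1/4$ and $\|\Theta^0(w_j)\|\ge\theta$.

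By (4.2), for each $l$ at most $CN^{\gamma/2}(\theta s)^{-4}\log^4N$ indices $k$ violate
$$\operatorname{cond}(w_k,w_l)\le N^{-\gamma/4}\theta^2|w_k-w_l|^2 .$$
A greedy choice gives $N^{\gamma/3}$ points with no violation. Apply Lemma 4.3, keep $\lfloor\log^7N\rfloor$ points, and apply Lemma 4.4. ∎

## 5. A dichotomy

**Proposition 5.1.** *At least one of the following holds.*

*(i) $F\in\mathbf G_-e_{2\pi/n}\mathbf G_+$ on every line below the real axis.*

*(ii) For every $\varepsilon>0$ there are arbitrarily large $N$ and data $\ell'$, with $\|\ell'-\ell\|_A\le\varepsilon$, having a solution of degree at most $N/n-\log^3N$.*

*Proof.* Fix a small $\varepsilon$. We prove either (i), or the statement in (ii) with $C\varepsilon$ in place of $\varepsilon$.

Apply Lemma 4.2 with $q=8$ and $t=N^{-1/7}$. It gives $s$-regular data $\ell^*$ with $\|\ell^*-\ell\|_2=o(1)$ and $s\ge1/N$. If $s\le N^{-0.45}$, then $\lambda\ge1$ and $\|a\|_2\ge cts^{-2}$. Hence
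$$\sum|a_j|^4\ge\|a\|_2^4/N\ge N^{0.2}s^{-4},$$
and Lemma 4.5 applies. So assume that $s>N^{-0.45}$ for all large $N$.

Let $M$ be a large integer, to be chosen in terms of $n$ and $d$ only, and put $\varepsilon'=\varepsilon/M$. Consider $r\in\mathbb N$ and centres $k\in L_0\mathbb Z$ with $|k-N/2|\le N^{0.95}$. Let $\psi_k$ be the trapezoid equal to $1$ for $|j-k|\le r$ and to $0$ for $|j-k|\ge2r$. For $0\le\lambda\le1$ and $\zeta\in\mathbb C^d$ with $|\zeta|\le\varepsilon'$, put
$$\delta_j=\lambda\psi_k(j)\big(\ell(\zeta,j)-\ell_j^*\big).\tag{5.1}$$
Then $\|\delta\|_A\le C\varepsilon'+o(1)$, with $C$ independent of $r$. Call $k$ *quiet* if all the data $\ell^*+\delta$ have $\tau\ne0$ and satisfy
$$\|\Theta^0(w)\|<\frac1{\varepsilon'\langle w\rangle}\qquad\text{for }|w-k|\le3r,\ \langle w\rangle\ge\tfrac14 .\tag{5.2}$$

$\underline{1}^\circ$ *Suppose that for every $r$, quiet centres exist for arbitrarily large $N$.*

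Choose such centres $k_r$, and pass to a subsequence with $k_r\alpha\to\omega_0$. Take $\lambda=1$ and translate $k_r$ to the origin. Montel's theorem gives a limit $\Theta_\infty(\omega,z)$ of the functions $\Theta^0$. It is holomorphic for $\omega$ in a complex neighbourhood of $\omega_0$ and $z\notin\mathbb Z$, and $\|\Theta_\infty\|\le C/\langle z\rangle$.

At nodes where the data agree with $\ell(\zeta,\cdot)$, the matrix $F^{-1}Y$ is holomorphic and invertible. Taking logarithmic derivatives and passing to the limit, we find that
$$\Xi=F^{-1}\Big(\Theta_\infty+\frac{b'}{nb}\Big)F-F^{-1}F'\quad\text{is entire in }z.\tag{5.3}$$
This condition is affine in $\Theta_\infty$, so we may average. Take a smooth bump $\chi$ of integral one near $\omega_0$. Let $\Theta^\sharp$ be a subsequential limit of
$$\frac1T\sum_{k=1}^T\chi(\omega-kL_0\alpha)\,\Theta_\infty(\omega-kL_0\alpha,z+kL_0).$$
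It is a family of period $L_0$ satisfying (5.3), and each of its $\omega$-derivatives is $O(1/\langle z\rangle)$.

In the upper half-plane, let $c_\lambda$ be its coefficient at $\lambda=k\cdot\alpha+2\pi l/L_0$. For every $q$ and every $y>0$,
$$|c_\lambda|e^{-\lambda y}\le C_q(1+|k|)^{-q}/y .$$
So $c_\lambda=0$ for $\lambda\le0$. Taking $y=1/\lambda$ gives $|c_\lambda|\le C_q\lambda(1+|k|)^{-q}$ otherwise. Therefore the Wiener norm of $\Theta^\sharp$ on the line at height $y$ is integrable over $y\ge1$. The same holds over $y\le-1$.

Integrating from $+i\infty$, we obtain $X\in\mathbf G_+$ on $y=1$ with $X'=\Theta^\sharp X$. The matrix $Z=F^{-1}b^{1/n}X$ solves $Z'=\Xi Z$, with $\Xi$ formed from $\Theta^\sharp$. By (5.3), it belongs to $\mathbf G_+$ on every line.

Below the axis, the logarithmic derivative of $e_{-2\pi/n}FZ$ is $\Theta^\sharp+b'/(nb)-2\pi i/n$, whose norm is integrable towards $-i\infty$. So this matrix belongs to $\mathbf G_-$, and (i) holds.

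$\underline{2}^\circ$ *Suppose that for some $r$ there is no quiet centre for large $N$.* In this step constants may depend on $r$, $M$ and $\varepsilon$, but exponents do not.

For each centre $k$, choose a path $\lambda\mapsto\delta$ in (5.1) along which quietness fails, and stop at the first failure, $\delta^k$. Before that time, (5.2) bounds the $a_j$ on the support of $\psi_k$. Hence $|\tau(\ell^*+\delta^k)/\tau(\ell^*)|\ge c$, and (5.2) fails at some point $w_k$.

Either $\delta^k=0$ for at least half of the centres, or $\ell^*$ itself satisfies (5.2) for at least half. Choose $M$ centres at random from such a half. By (4.1), with probability tending to one all pairs satisfy
$$\operatorname{cond}(w_k,w_l)\le N^{1.86},\qquad |w_k-w_l|\ge N^{0.94},$$
where the condition numbers refer to $\ell^*$. Lemma 4.3 gives a subset of at least $cM^c$ centres satisfying (4.4) with a constant $\theta$. Here $c$ and $\gamma$ depend only on $n$. Let $\delta$ be the sum of the corresponding $\delta^k$.

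We check that Lemma 4.4 applies to $\ell^*+\delta$. If $\delta=0$ this is immediate. Otherwise, put $\mathcal K(z,w)=Y(z)Y(w)^{-1}/(z-w)$, and use a superscript $\delta$ for the modified data. Lagrange interpolation gives
$$\mathcal K^\delta(z,w)=\mathcal K(z,w)-\sum_{j,l}p_j(z)(D^{-1})_{jl}\,\delta_l\mathcal K(l,w),\qquad D=I+\big(\delta_jp_l(j)\big)_{j,l}.\tag{5.4}$$
The sums run over the modified nodes. At $z=w$, the difference $\mathcal K^\delta-\mathcal K$ equals $\Theta^\delta-\Theta$.

Rescale $\mathcal K(z,w)$ by $V(w)/V(z)$ and $p_j(z)$ by $V(j)/V(z)$. Near the middle of $J$ we have $\varpi'/\varpi=O(1)$ away from the nodes. So (5.2) bounds $(Y(z)Y(w_k)^{-1})^{\pm1}$ on its domain. Cauchy's formula then bounds $Y(j)Y(w_k)^{-1}$, $Y'(j)Y(w_k)^{-1}$ and $Y(w_k)\xi_j$ at the modified nodes near $k$.

Thus the rescaled entries in (5.4) are $O(1)$ within one block. By (4.4) they are $O(N^{-\gamma})$ between blocks. The diagonal blocks of $D$ have determinants $\tau(\ell^*+\delta^k)/\tau(\ell^*)$, so their inverses are bounded. Consequently
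$$\Theta^\delta(w_k)=\Theta^{\delta^k}(w_k)+o(1),$$
and (4.4) holds for $\ell^*+\delta$ with $\gamma/2$. Lemma 4.4 applies, with $\eta\le2\varepsilon$.

We obtain data $\ell'$ with $\|\ell'-\ell\|_A\le C\varepsilon$, where this $C$ depends only on $F$, and a solution $p$. The integer $K$ is as large as we wish if $M$ is large. The poles $w_k$ lie within $2N^{0.95}$ of $N/2$, and the first $K$ moments vanish. Take a circle about $N/2$ of radius $N/4+O(1)$ on which $\langle z\rangle\ge1/8$. Lemma 4.1(a) and (5.4) give
$$|p(z)|\le N^{C-K/25}V(z)\quad\text{on this circle.}\tag{5.5}$$
On the other hand, some residue $x_k$ has length at least $\frac12$. Cauchy's formula on $|z-w_k|=1/8$ gives a point $z_0$ with
$$|p(z_0)|\ge cV(z_0),\qquad\langle z_0\rangle\ge1/8 .\tag{5.6}$$

$\underline{3}^\circ$ *Amplification.* So far the gain in degree is only a constant. We increase it by repeating the data $\ell'$, which costs only a bounded factor in the Wiener norm.

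By Dirichlet's theorem there is a multiple $L$ of $L_0$ with
$$4N\le L\le N^{10d+2},\qquad\sup_j|\ell(j+L)-\ell(j)|\le N^{-10}.$$
On $N'=N^3L$ nodes, add to $\ell$ the $L$-periodic extension of $\ell'-\ell$. After a further change of $\ell^1$ norm $o(1)$, the data equal $\ell'$ on each of the $N^3$ copies $kL+J$. Apply Lemma 4.2 with $q=2$ and $t=1/N'$, obtaining $\Delta$ and $s=c/N'$.

We claim that $\Delta$ has $\ell^2$ norm greater than $s$ on every copy. Otherwise, delete $\Delta$ on that copy. By regularity, Lemma 4.1(a) applies to the resulting data. Denote their matrix polynomial and its determinant by $\widetilde Y$ and $\widetilde\varpi$, and translate the copy back to $J$. Then
$$\widetilde Y^{-1}p\,(\widetilde\varpi/\varpi)^{1/n}$$
is holomorphic inside the circle of (5.5). Where $\langle z\rangle\ge1/8$, its length is within a factor $C(N')^4$ of $|p|/V$. For $K$ large in terms of $n$ and $d$, (5.5) and (5.6) contradict the maximum principle.

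Since $a_j=2t^{-2}\Delta_j^*$, each copy contributes at least $cs^{-4}/N$ to $\sum|a_j|^4$. The total is at least $cN^2s^{-4}$. Lemma 4.5, applied on $N'$ nodes, completes the proof. ∎

## 6. Solutions of small width

**Proposition 6.1.** *Suppose that (ii) of Proposition 5.1 holds. Then there are rows $h'$ of width at most $2\pi$, arbitrarily close to $h$ in the Wiener norm, with the following property. Some vector $u$ over $APW$, of width at most $\kappa<2\pi/n$, satisfies $(h',1)u=0$ on $\mathbb Z$, and $e_{-\kappa}u_1$ is bounded below on a lower half-plane.*

*Proof.* Take $\ell'$ and $p$ from (ii), with $N$ large. We shall use $p$ on a sparse set of intervals, use ordinary solutions in between, and join the pieces at a cost of $O(\log^2N)$ poles each. Let $\mathbf e$ be the first coordinate vector.

$\underline{1}^\circ$ *Preparation.* Add to $p$ a small multiple of a Lagrange polynomial on its integer zeros, with nonzero values in $\ker\ell'_j$ at those in $J$. After an arbitrarily small change of $\ell'$, we may thus assume that $p$ has no integer zeros.

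Next replace $p$ by $(I+\mathbf e\xi)p$, and $\ell'$ accordingly, where $\xi$ is a random row of length at most $1/N$. The probability that $|p_1(j)|<t|p(j)|$ is at most $CN^2t^2$, where $p_1$ now denotes the first coordinate. So we can arrange that $\rho_0=p/p_1$ is bounded at infinity and that $|\rho_0(j)|\le N^2(1+|j|)$ on $\mathbb Z$.

Choose a multiple $L\asymp N$ of $L_0$ with $L\ge4N$, and put
$$r=N^{-d-2},\qquad N_1=L\lceil(2\pi/r)^d\rceil .$$
Let $\ell''_j(\omega)$ be the sum of $\ell(\omega,j)$, the $L$-periodic extension of $\ell'-\ell$, and an $N_1$-periodic random sequence. The entries of the latter in one period are independent and uniform in the disc of radius $N_1^{-2}$.

$\underline{2}^\circ$ *Ordinary solutions.* For an interval $I\subset[1,N_1]$ of length divisible by $n$, consider its determinant $\tau_I$ at $\ell''(\omega)$. It is affine in each random entry, as are its first partial derivatives. For an affine function, the probability that its slope exceeds $\Lambda$ times its value is at most $N_1^4/\Lambda^2$. By Fubini's theorem we can fix the random sequence so that, outside a set of $\omega$ of measure $N_1^{-3}$, all first and second partial derivatives of all $\tau_I$ are at most $N_1^C|\tau_I|\ne0$.

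These functions are trigonometric polynomials in $\omega$ of degree $O(N_1)$. If $q$ is a polynomial of degree $D$ in $d$ variables, then
$$|\partial_i\partial^\nu q|\le\Lambda|\partial^\nu q|\quad\text{for all }i,\nu$$
on the torus, outside a set of measure $CD^{d+2}/\Lambda$. Indeed, in one variable this holds at distance $D/\Lambda$ from the zeros. By Taylor's formula, $|q|$ then changes by a factor of at most $2$ within complex distance $c/\Lambda$. So there is a set $\Omega$ of measure at least $1-N_1^{-2}$ such that all the Hessians of $\log\tau_I$ are at most $N_1^C$ within complex distance $N_1^{-C}$ of $\Omega$.

There, Lemma 4.1(a) and the maximum principle give $\|Y_I\|\le N_1^CV_I$ for all $z$. They also show that the first row of $Y_I(j)$ has length at least $N_1^{-C}V_I(j)$ at every integer. For $j\in I$, use the invertible holomorphic matrix obtained by replacing the last row of $Y_I$ by $\ell''_jY_I/(z-j)$.

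Fix a point of $\Omega$. A suitable unit vector $\xi$ with $|\xi_1|\ge c$ satisfies $|\mathbf e^TY_I(j)\xi|\ge N_1^{-C}V_I(j)$ at all integers. For $|j|\le N_1^C$ choose it at random. For larger $|j|$ use $Y_I/\varpi_I^{1/n}=I+O(N_1^C/|j|)$. By Cauchy's estimates, the lower bound persists on a complex ball of radius $N_1^{-C}$.

Now divide $\mathbb T^d$ into equal cubes, called cells, whose side is a sufficiently high negative power of $N_1$. Call a cell *good* if it meets $\Omega$. On each good cell,
$$\rho_I=Y_I\xi/(\mathbf e^TY_I\xi)$$
has a denominator of degree $|I|/n$ and satisfies $\ell''_j\rho_I(j)=0$ on $I$. Its $\omega$-derivatives of order at most $d+1$ are bounded by $N_1^C$ at all integers.

$\underline{3}^\circ$ *Marked intervals.* Let $\varphi$ be a product of smooth plateau functions, equal to $1$ for $|\omega|_\infty\le r(1+1/N)$ and to $0$ for $|\omega|_\infty\ge r(1+2/N)$. Its Wiener norm is $O(N^d)$. For $j\in kL+J$, put
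$$\ell'''_j(\omega)=\ell_j''(\omega)+\varphi(\omega+kL\alpha)\big(\ell'_{j-kL}-\ell''_j(\omega)\big),$$
and put $\ell'''=\ell''$ elsewhere. The deterministic part of this change has Wiener norm $O(N\cdot rN^d)$. The random part has norm $O(N^d/N_1)$. Both tend to zero.

For a good cell with centre $\omega_c$, call $kL+J\subset[1,N_1]$

- *marked* if $|\omega_c+kL\alpha|_\infty\le r$;
- *discarded* if $r<|\omega_c+kL\alpha|_\infty\le r(1+3/N)$.

On a marked interval $I$, let $\rho_I$ be the translate of $\rho_0$. On each interval between the marked and discarded ones, use $\rho_I$ from $2^\circ$. In both cases $\ell'''_j\rho_I(j)=0$ for $j\in I$, throughout the cell. The average number of marked intervals per cell is at least $1$, and the average number of discarded ones is $O(1/N)$.

$\underline{4}^\circ$ *Joining the pieces.* We use Newman's product [New]. For $I=\{i_0+1,\dots,i_0+k\}$, set
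$$x=\frac{2z-2i_0-1}{2i_0+2k+1-2z},\qquad \Phi=\prod_{|t|\le\log_2N_1+3}\Big(\frac{x-2^t}{x+2^t}\Big)^\nu,\qquad\chi_I=\frac1{1+\Phi^2}.$$
Then $|\Phi|\le3^{-\nu}$ on $I$. At the other integers, $|\Phi|\ge3^\nu$ and $|\Phi|\ge|(x-1)/(x+1)|^\nu$. Hence, for any fixed $A$, a choice $\nu=O(\log N)$ gives
$$|\chi_I(j)-1_I(j)|\le N_1^{-A}(1+|j|)^{-3}\quad(j\in\mathbb Z),\qquad\deg\chi_I=O(\log^2N).$$

For each good cell, take smooth cutoffs $\psi',\psi$ supported in its interior, with $\psi=1$ on the support of $\psi'$. Choose them so that $\psi'=1$ on a fraction $1-N_1^{-2}$ of the cell, and so that their derivatives of order at most $d+1$ are at most $N_1^C$.

Sum $\psi\chi_I(\rho_I-\mathbf e)$ over cells and intervals. Then sum over all shifts $(\omega,z)\mapsto(\omega+kN_1\alpha,z-kN_1)$, and add $\mathbf e$. The result is a meromorphic family $\rho$ of period $N_1$. Its first coordinate is $1$, it is finite at the integers, and it is bounded for large $|y|$.

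At each node $j$ that is not discarded, subtract $\psi'\cdot(\ell_j'''\rho(j))\mathbf e^T$ from $\ell'''_j$. For large $A$ this correction is at most $N_1^{-2}$ in $C^{d+1}(\mathbb T^d)$, so its total Wiener norm is $o(1)$. The corrected data annihilate $\rho(j)$ at these nodes wherever $\psi'=1$.

$\underline{5}^\circ$ *Clearing denominators.* On a good cell, let $Q(\omega,z)$ be the product of the monic denominators of the $\chi_I\rho_I$. Include one more linear factor, so that its roots sum to zero, and let $q$ be its degree. Outside the support of $\psi$, deform $Q$ linearly to $z^q$ within the cell, and extend it by $z^q$. Then
$$\prod_k\frac{Q(\omega+kN_1\alpha,z-kN_1)}{(z-kN_1)^q}$$
converges and tends to $1$ as $|y|\to\infty$. Clear its poles with the $q$th power of the function from Lemma 3.1 for this cell, with $\zeta=0$ and $H=\{y\le-1\}$.

Multiply these entire functions over all good cells. Multiply also by functions from Lemma 3.1 that vanish at the discarded nodes, and at all nodes for those $\omega$ where no $\psi'$ equals $1$. Call the product $u_1$, and put $u=u_1\rho$.

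Then $u$ is entire and is annihilated by the corrected data at every integer. Each marked interval saves $\log^3N$ poles, and each junction costs $O(\log^2N)$. The discarded nodes and exceptional $\omega$ cost $O(1)$ on average. So the width $\kappa$ of $u$ satisfies
$$\frac{N_1\kappa}{2\pi}\le\frac{N_1}n-\log^3N+O(\log^2N)<\frac{N_1}n .$$
By construction, $e_{-\kappa}u_1$ is bounded below far down in the plane.

Finally, take $\omega=0$, divide the data by their last entry, and reduce their frequencies modulo $2\pi$. This gives $h'$. ∎

## 7. Removal of common zeros

The coordinates of $u$ may have common zeros that no small perturbation removes. We show that they can be removed after multiplication by a scalar function of arbitrarily small width.

**Lemma 7.1.** *Let $v_1,v_2\in APW_+$ be polynomials, with $v_1$ invertible in $APW$ and having a nonzero constant term. For every $\eta>0$ there are polynomials $a,f,g\in APW_+$, with $a\ne0$ of width at most $\eta$, such that $\|v_2-ae^f-gv_1\|<\eta$.*

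*Proof.* Rescale so that $v_1,v_2$ are families of period $1$. Up to shifts, the zeros of $v_1$ in the upper half-plane form a compact set. Cover it by finitely many sets $K_i'\times D_i$ with the following properties. Each $D_i$ is a disc of radius less than $\frac12$ in the open upper half-plane. Each $K_i'$ is a closed ball interior to a closed ball $K_i$, and $v_1\neq0$ on $K_i\times\partial D_i$.

For a large integer $p$, put $\phi=v_1/(z+i)^p$ and
$$E_i(\omega,z)=\frac1{2\pi i}\oint_{\partial D_i}\frac{1-\phi(\omega,z)/\phi(\omega,\zeta)}{\zeta-z}\,d\zeta .$$
This function is holomorphic in $z$, and all its derivatives are $O(|z+i|^{-p})$ in the upper half-plane. Near each zero of $v_1$ it is congruent to $1_{D_i}$ modulo $v_1$.

For small $\delta>0$, let $\Sigma_i(\delta)$ consist of those $\omega\in K_i$ for which some zero of $v_1$ in $D_i$ has $|\operatorname{Im}v_2|\le\delta$. The number of zeros in $D_i$ is bounded. So, by averaging, we may add an imaginary constant of modulus at most $\eta/2$ to $v_2$ and assume that $\sum|\Sigma_i(2\delta)|\le C\delta$.

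The zeros depend Hölder continuously on $\omega$. Hence there are smooth cutoffs $\psi_i',\psi_i$ supported in $\Sigma_i(2\delta)$, with $\psi'_i=1$ on $\Sigma_i(\delta)\cap K_i'$ and $\psi_i=1$ on the support of $\psi_i'$. Their derivatives of order at most $d+2$ are at most $\delta^{-C}$, with $C$ independent of $p$.

Let $\chi_i$ and $\chi_i'$ be the sums of $\psi_iE_i$ and $\psi_i'E_i$ over all shifts, and define $\chi$ by $1-\chi=\prod(1-\chi_i)$. Then:

- $0\le\chi\le1$ at the zeros of $v_1$;
- $|\operatorname{Im}v_2|>\delta$ at the common zeros of $v_1$ and the $\chi_i'$;
- $\chi_i'(1-\chi)\in v_1APW_+$.

Consider
$$1+\chi(v_2-1)=1+\sum_i(\chi_iv_2-\chi_i)\prod_{l<i}(1-\chi_l).$$
Regard $(z+i)^2E_i$ and $(z+i)^2E_iv_2$ as functions of $(z-i)/(z+i)$, and replace them by their Taylor polynomials of degree $k=\lceil\delta^{-1/2}\rceil$. For large $p$, the errors and their derivatives of order at most $d+2$ are $O(k^{-p/3})$. So we obtain a meromorphic family
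$$\tilde a=1+\chi(v_2-1)+r,\qquad\|r\|\le\delta^2,$$
if $p$ is fixed large enough and $\delta$ is small.

This family is bounded for large $|y|$. Its poles lie at the shifts of the point $z=-i$ over the supports of the $\psi_i$, and have order $O(k)$. Lemma 3.1 clears them by a function $S=e^{f_1}$, with $f_1\in APW_+$, of width $O(k\delta)$. Thus $a=S\tilde a$ has width less than $\eta$ for small $\delta$.

Put $q=(1-\chi)(v_2-1)$ and $a_t=v_2+r-tq$, so that $a_0=v_2+r$ and $a_1=\tilde a$. Let $\mathcal I$ be the closed ideal generated by $v_1$ and the $\chi_i'$. At their common zeros, $a_t-r$ is a convex combination of $v_2$ and $1$, and so has modulus at least $c\delta$. Hence $a_t$ is invertible modulo $\mathcal I$ for $0\le t\le1$.

Since $q\mathcal I\subset v_1APW_+$, the quotient $q/a_t$ is a well-defined continuous function of $t$ in the Banach algebra $APW_+/v_1APW_+$. In that algebra, $a_t\exp\int_0^tq/a_s\,ds$ has derivative zero. Therefore $v_2+r=ae^f+gv_1$ for some $f,g\in APW_+$. Approximate $a,f,g$ by polynomials, keeping the width of $a$ and making it nonzero. ∎

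**Proposition 7.2.** *Assume that $\mathcal H_{n-1}=\mathcal Z_{n-1}$. If $h'$ has the property in Proposition 6.1, then the corresponding matrix $F_1$ of the form (3.1) belongs to $\mathcal Z_n$ on the line $y=-y_*$.*

*Proof.* The vector $v=F_1^{-1}u$ is entire, has entries in $APW_+$, and satisfies $v_1=u_1$. Choose a lower half-plane $H_1$ below our line on which $e_{-\kappa}u_1$ is bounded below.

Approximate on $\partial H_1$ by polynomials and apply Lemma 7.1 there. We find $\tilde v$ arbitrarily close to $v$ on $\partial H_1$ with the following properties:

- $\tilde v_1$ is a polynomial of width at most $\kappa$, and $e_{-\kappa}\tilde v_1$ is bounded below on $H_1$;
- $\tilde v_2=ae^f+g\tilde v_1$, and $\tilde v_i=v_i$ for $i\ge3$;
- the largest frequency $\kappa'$ of $a\tilde v_1$ is less than $2\pi/n$.

For small $t\neq0$, put $v^t=a\tilde v+t(1,g,0,\dots,0)^T$. Its first two coordinates form the first column of
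$$\begin{bmatrix}1&0\\g&e^f\end{bmatrix}\begin{bmatrix}a\tilde v_1+t&-\tilde v_1^2\\a^2&t-a\tilde v_1\end{bmatrix}.$$
The second factor is a matrix of Cohn's type, and the product has determinant $t^2e^f$. Extend the second column by zeros and append the remaining coordinate vectors. We obtain a matrix $g_+$ with first column $v^t$ that belongs to $\mathbf G_+$ on every line.

Choose a lower half-plane $H_2\subset H_1$ on which $e_{-\kappa'}v_1^t$ is bounded below for all small $t$. There define $\beta^t$ by
$$F_1v^t=v_1^t\,(u/u_1+\beta^t).$$
Its first coordinate is zero. For $t=0$ the factor $a$ cancels, so $\beta^0$ extends to $H_1$ and is small on $\partial H_1$. Also $\beta^t\to\beta^0$ on $\partial H_2$.

Let $\Pi$ be the projection onto positive frequencies. The Wiener norm of $\Pi\beta^t$ decreases as the line moves up, so it is small on $y=-y_*$. Hence
$$F_2=\big(I-(\Pi\beta^t)\mathbf e^T\big)F_1$$
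is as close to $F_1$ as we wish on that line. On $H_2$,
$$e_{-\kappa'}F_2v^t=e_{-\kappa'}v_1^t\,(u/u_1+\beta^t-\Pi\beta^t)$$
is bounded and bounded below. It is also bounded below between $H_2$ and our line, where $F_2$ and $g_+$ are boundedly invertible. So it is the first column of some $g_-\in\mathbf G_-$ on $y=-y_*$, and
$$g_-^{-1}F_2g_+=\begin{bmatrix}e_{\kappa'}&*\\0&F_3\end{bmatrix}.$$

We check that $F_3\in\mathcal H_{n-1}$. Move the line down to $\partial H_2$, and take Schur complements with respect to the first diagonal entry. That of $F_2g_+$ is lower triangular. It equals the Schur complement of $g_-$, which belongs to $\mathbf G_-$, multiplied by $F_3$. Lemma 3.2 gives the claim.

The mean motion of $\det F_3$ is $2\pi-\kappa'$. By hypothesis, $F_3$ is a limit of matrices $k_-e_\mu k_+$ with
$$\mu=\frac{2\pi-\kappa'}{n-1}>\kappa' .$$
Lemma 3.2 now gives $F_2\in\mathcal Z_n$. Since $\mathcal Z_n$ is closed, $F_1\in\mathcal Z_n$. ∎

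## 8. Generic factorization and the gap between plants

*Proof of Theorem 1.1.* By Lemma 3.2, conditions (2) and (3) are equivalent and imply (1). We prove $\mathcal H_n=\mathcal Z_n$ by induction, the scalar case being known. By Lemma 3.3 it suffices to treat (3.1). In case (i) of Proposition 5.1 there is nothing to prove. In case (ii), Propositions 6.1 and 7.2 show that $F$ is a limit of elements of $\mathcal Z_n$.

The last assertion follows because the mean motion of the determinant is locally constant. ∎

*Proof of Theorem 1.2.* Take $\Gamma=\mathbb R$ and $z=is$, so that $e_T$ is the delay by $T$. We use the fact that a plant with a coprime factorization over $\mathcal A_+$ has normalized left and right ones [BrS, Mik]. Put $\Phi=G_1^*G_2$.

(1)⇒(2). By Theorem 1.1, we can approximate $\Phi$ in $\mathcal A$ by $g_-(I+\hat k)g_+$ with $k\in L^1$. The winding number of $\det(I+\hat k)$ is zero, since $W(\det\Phi)=(0,0)$. By [GK], a further small change makes all partial indices of $I+\hat k$ zero. Thus there are arbitrarily small $E$ for which the Toeplitz operator with symbol $\Phi+E$ is invertible.

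It remains to realize $E$ by changing the plants. Let $\widetilde G_j$ be the normalized left graph symbols. The matrix $\widetilde G_2\widetilde G_1^*$ is invertible, because it and $\Phi^*$ are complementary diagonal blocks of a unitary matrix. Put
$$x=\widetilde G_1^*\mathbf e,\qquad y^*=\mathbf e^T(\widetilde G_2\widetilde G_1^*)^{-1}\widetilde G_2 .$$
Then $G_1^*x=0$, $y^*G_2=0$ and $y^*x=1$. For columns $\sigma$ and rows $\beta$ over $\mathcal A$, it follows that
$$(G_1+e_Ty\sigma^*)^*(G_2+e_Tx\beta)=\Phi+\sigma\beta .$$
As $T\to\infty$, the distances of the two added terms from $\mathcal A_+$ tend to zero.

Write $E$ as a sum of $n$ products $\sigma\beta$ with factors of norm $O(\|E\|^{1/2})$, and repeat this step $n$ times. For the new symbols, suitable $x,y$ of bounded norm are obtained by applying the projection $I-G_2(G_1^*G_2)^{-1}G_1^*$ and normalizing. We get $G_j'$ over $\mathcal A_+$, within $O(\|E\|^{1/2})$ of $G_j$, with $G_1'^*G_2'$ arbitrarily close to $\Phi+E$. These are graph symbols of plants, and their Toeplitz operator is invertible. So $d_g(P_1',P_2')<1$.

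(2)⇒(3) is immediate.

(3)⇒(1). Suppose that a symbol over $\mathcal A$ has an invertible Toeplitz operator. Translating to infinity along almost periods shows that its almost periodic part has one too. That part is then canonically factorable [BKS, Chapter 9], and hence homotopic to $I$.

Let $P_j'$ be close to $P_j$ with $d_g(P_1',P_2')<1$, and take normalized symbols. The observation applies to $G_1'^*G_2'$ and to $U_j=G_j^*G_j'$. By Georgiou's formula [Geo], $\|G_j'-G_jU_j\|_\infty\le d_g(P_j,P_j')$. So $U_j$ is nearly unitary, and $G_1'^*G_2'$ is joined to $U_1^*\Phi U_2$ by a segment of invertible matrices. This proves (1).

If the frequencies span a space of dimension at most two, then $\Phi_{AP}$ is homotopic to a polynomial defined on $\mathbb T^2$ whose determinant has a logarithm. It is null-homotopic because $\pi_1(SL_n)=\pi_2(SL_n)=0$.

For three frequencies, take a polynomial $\Psi$ close to a map $\mathbb T^3\to SU(2)$ of degree one. This is the obstruction of [BRS]: $\Psi$ is not homotopic to $I$, although $\det\Psi$ is close to $1$. For large $T$, the stable plants $P_1=e_TI$ and $P_2=e_T(\Psi-I)$ satisfy $I+P_1^*P_2=\Psi$. Normalization does not change the homotopy class. So $d_\nu(P_1,P_2)<1$, but (1) fails. ∎

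Two questions remain open here. Our perturbations introduce further delays from $\Gamma$, and we do not know whether Theorem 1.1 holds when a finite set of delays is fixed and only the coefficients vary. We also do not treat perturbations constrained to have real coefficients, for which the homotopy condition would have to respect complex conjugation.
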